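\documentclass{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Anomalous Cable Theory for Spiny Dendrites:\\
Ageing Conductance and a New Relaxation Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive a cable equation from a two-state model in which ions are trapped in
dendritic spines, react there nonlinearly and create their own electric field.
The spines start empty and share the potential of the adjacent shaft. For nearly
uniform initial concentrations and bounded times, we prove that in the limit of a
thin cable with small capacitance the potential obeys an equation that is
\textit{local in time}. The error is uniform over all residence time laws that
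satisfy three bounds on the mobility of a tracer. For power-law residence times
with index $\mu<1$ the conductance ages through a factor $t^{\mu-1}$, and the limit
is not the time-fractional cable equation. We then fix all parameters and let
$t\to\infty$ in a passive dendrite without reactions, whose membrane is impermeable
to the trapped ions. For data of any size, the subdiffusive tail $t^{-\mu}$ cancels
in every nonconstant Fourier mode of the potential. The mode decays instead as
$t^{-\beta}$, where $\beta\in(\mu,1)$ solves an explicit Gamma-function equation
involving the valences and concentrations. This law holds, and the exponent is
attained, whenever $\beta<2\mu$, in particular for all $\mu\ge1/2$. Otherwise the
mode is $O(t^{-a})$ for every $a<2\mu$.
\end{abstract}

\maketitle

\section{Introduction}

Dendritic spines trap diffusing molecules. In Purkinje cells this makes the
mean-square displacement of an inert tracer grow as $t^{\mu}$ with $\mu<1$
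\cite{San}. The classical cable theory of spiny dendrites \cite{BR} ignores the
effect. Henry, Langlands and Wearne \cite{HLW,LHW} included it by replacing the
diffusivity in the Nernst--Planck equation with a time-dependent operator. They
associated a factor $t^{\mu-1}$ with fractional Brownian motion, and the
Riemann--Liouville derivative $\mathcal D_t^{1-\mu}$ with power-law waiting times.
When the axial and membrane currents have the same index, the second choice gives
the \textit{fractional cable equation}
\begin{equation}
\partial_tV=\mathcal D_t^{1-\mu}\left(\sigma_0\,\partial_x^2V-\ell V\right),
\label{frac}
\end{equation}
whose nonconstant Fourier modes all relax as $t^{-\mu}$. The same equation has been
obtained from random walks of an inert tracer \cite{VMC}.

Fedotov, Al-Shamsi, Ivanov and Zubarev \cite{FAIZ}, building on \cite{FM,VR},
described trapping and nonlinear reactions by a two-state model with a residence
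time variable. They left open the derivation of a cable theory from that model. The
difficulty is that the ions move in a field which they create themselves. Two parts
of the problem have been studied separately. Without traps, the passage from
electrodiffusion to the cable equation is understood by asymptotic analysis
\cite{QS,Mori}. With traps and a \textit{prescribed} field, the fractional
Fokker--Planck equation is known \cite{SK,HLS}, and so is the decay of the response
to the field as the system ages \cite{SK}. The recent rigorous subdiffusion limits
for renewal models \cite{BGLQ,PT} concern linear equations.

Here we treat the coupled nonlinear problem and obtain two results. Theorem
\ref{th1} gives the cable limit on bounded time intervals, for nearly uniform
initial concentrations, with voltage-gated channels and nonlinear reactions in
spines. Its error bound is uniform in the trapping parameters, so it remains valid
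in the scaling where a tracer obeys a fractional diffusion equation. Even there the
limit has no memory term. Trapping produces the factor $t^{\mu-1}$ that \cite{HLW}
attributed to fractional Brownian motion, as the response found in \cite{SK}
suggests. It does not produce (\ref{frac}).

Theorem \ref{th2} shows that memory returns at late times, with a new exponent.
Consider a passive dendrite without reactions in which only untrapped ions cross
the membrane. Let species $i$ have valence $z_i$, resting concentration $c_i$ and
trapping index $\mu_i$, and put $\mu=\min\mu_i$. A mode of the potential with
dimensionless capacitance $\kappa_0$ decays as $t^{-\beta}$, where $\beta$ is the
smallest root of
\begin{equation}
\kappa_0+\sum_i z_i^2c_i\,
\frac{\Gamma(\mu_i-\beta)}{\Gamma(\mu_i)\Gamma(1-\beta)}=0 ,
\label{root}
\end{equation}
provided that $\beta<2\mu$. No smallness of the data is needed. Power laws with
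parameter-dependent exponents occur in voter models with ageing \cite{BPGT}, and
fractional equations for trapped charges are used for disordered semiconductors
\cite{SU}. To our knowledge the law (\ref{root}) has not appeared before.

\section{Two-state electrodiffusion model}

The dendrite is a circle of length $2\pi$. A segment with sealed ends corresponds
to data that are even in $x$. There are finitely many species, with valences
$z_i\ne0$. Let $u_i(x,t)$ be the density in the shaft and $\xi_i(x,\tau,t)$ the
density in spines with residence time $\tau$. An ion enters a spine at rate
$\gamma_i\ge0$ and leaves it at a bounded continuous rate $h_i(\tau)\ge0$. Inside a
spine it is bound irreversibly at a smooth rate $r_i(n)\ge0$, where $n=(n_j)$ is the
vector of spine densities. With the Nernst--Planck flux in the shaft, the model of
\cite{FAIZ} becomes
\begin{gather}
\partial_tu_i=\ep\Pi_i-\gamma_iu_i+\int_0^th_i(\tau)\xi_i\,d\tau,\qquad
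\Pi_i=D_i\partial_x(\partial_xu_i+z_iu_i\partial_xV)-f_i, \label{u}\\
\partial_t\xi_i+\partial_\tau\xi_i=-h_i(\tau)\xi_i-r_i(n)\xi_i,\qquad
\xi_i(x,0,t)=\gamma_iu_i(x,t),\qquad n_i=\int_0^t\xi_i\,d\tau . \label{xi}
\end{gather}
The spines are empty at $t=0$, and the bound density is
$m_i=\int_0^tr_i(n)n_i\,ds$. The potential is the same in a spine and in the
adjacent shaft. It obeys the Poisson equation averaged over the cross-section,
\begin{equation}
\ep\,(V-\lambda^2\partial_x^2V)=\sum_iz_i(u_i+n_i+m_i)-\rho ,
\label{poisson}
\end{equation}
with a constant fixed charge $\rho$ and $\ep,\lambda>0$. Here $V$ is measured in
units of $k_BT/e$, and time in electrotonic units. The capacitance $\ep$ is the
ratio of the membrane charge at unit potential to the ionic charge, typically about
$10^{-4}$. The Debye length is $\sqrt\ep\,\lambda$, and $\lambda\to0$ gives the
thin-cable relation of \cite{QS}. The outward membrane flux and the vector $y$ of
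gating variables satisfy
\begin{equation}
f_i=D_iP_i(t,x,V,y)\,u_i-Q_i(t,x,V,y),\qquad \partial_ty=\Theta(V,y),
\label{flux}
\end{equation}
where $P_i\ge0$, $Q_i\ge0$ and $\Theta$ are smooth. This includes
Goldman--Hodgkin--Katz currents with Hodgkin--Huxley gates, and synaptic inputs.

We write $\av{\cdot}$ for the mean over $x$ and $\hat V_k=\av{Ve^{-ikx}}$. The norms
of $L^2$ and $H^m$ are $\|\cdot\|$ and $\|\cdot\|_m$. A tilde denotes the Laplace
transform, and $*$ denotes convolution over $[0,t]$. Let
$\Psi_i(\tau)=\exp(-\int_0^\tau h_i)$ and $\psi_i=h_i\Psi_i$. From
(\ref{u})--(\ref{poisson}),
\begin{equation}
\xi_i(x,\tau,t)=\gamma_i\Psi_i(\tau)u_i(x,t-\tau)\,e^{-\int_{t-\tau}^tr_i(n)ds},
\qquad (1-\lambda^2\partial_x^2)\,\partial_tV=\sum_iz_i\Pi_i .
\label{char}
\end{equation}
Initial data are smooth, with $u_i>0$. Since (\ref{poisson}) gains two derivatives,
the system is semilinear. The usual contraction argument gives a unique local
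solution, smooth in $x$ and $C^1$ in $t$, which continues as long as $u,n,y$ stay
bounded in $H^1$. The maximum principle keeps $u_i$ positive.

For $\nu\ge0$ define the kernels $p_i^\nu$ and $E_i^\nu$ by
\begin{equation}
\dot p_i^\nu=-(\nu+\gamma_i)p_i^\nu+\gamma_i\psi_i*p_i^\nu,\quad p_i^\nu(0)=1,
\qquad E_i^\nu=p_i^\nu+\gamma_i\Psi_i*p_i^\nu .
\label{pnu}
\end{equation}
Then $p_i^\nu>0$ and $\dot E_i^\nu=-\nu p_i^\nu$. The function $p_i=p_i^0$ is the
probability that an inert particle is in the shaft, and
\begin{equation}
p_i+\gamma_i\Psi_i*p_i=1. \label{renewal}
\end{equation}
The power-law case of \cite{FAIZ} is
\begin{equation}
\gamma_i>0,\qquad h_i(\tau)=\frac{\mu_i}{\tau_i+\tau},\qquad
\Psi_i(\tau)=(1+\tau/\tau_i)^{-\mu_i},\qquad 0<\mu_i<1 .
\label{pareto}
\end{equation}

\begin{lemma}\label{kern}
Assume (\ref{pareto}) and put $A_i=\gamma_i\tau_i^{\mu_i}\Gamma(1-\mu_i)$. For fixed
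$\nu>0$, as $t\to\infty$,
\[
p_i=\frac{t^{\mu_i-1}}{A_i\Gamma(\mu_i)}+O(t^{2\mu_i-2}),\qquad
p_i^\nu=O(t^{-1-\mu_i}),\qquad
\nu E_i^\nu=\frac{A_it^{-\mu_i}}{\Gamma(1-\mu_i)}+O(t^{-2\mu_i}).
\]
Moreover $\nu\int_0^tE_i^\nu\,ds\le C(1+t)^{1-\mu_i}$ with $C$ independent of $\nu$.
\end{lemma}

The proof is in Appendix A. If $\gamma_i=0$ we set $\mu_i=1$. Then
$p_i^\nu=E_i^\nu=e^{-\nu t}$, and the upper bounds on $p_i^\nu$ and
$\nu\int_0^tE_i^\nu$ still hold.

\section{Cable equation with ageing conductance}

In this section we take $\ep$ and $\lambda$ small. Fix $c_i>0$ and smooth functions
$u_i^1,y^0$, and let
\[
u_i(x,0)=c_i+\ep u_i^1(x),\qquad y(x,0)=y^0(x),\qquad \rho=\sum_iz_ic_i .
\]
Such data give a potential of order one. Let $\bar u_i(t),\bar n_i(t)$ be the
solution of (\ref{u}), (\ref{xi}) with $\Pi_i$ deleted and $\bar u_i(0)=c_i$. The
cable system is
\begin{equation}
\partial_tV^c=\sum_iD_i\bar u_i(t)\left[z_i^2\partial_x^2V^c-z_iP_i\right]
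+\sum_iz_iQ_i,\qquad \partial_ty^c=\Theta(V^c,y^c).
\label{cable}
\end{equation}
Here $P_i,Q_i$ are evaluated at $(t,x,V^c,y^c)$, and $V^c(0)=\sum z_iu_i^1$,
$y^c(0)=y^0$.

Anomalous diffusion on the time scale of (\ref{cable}) arises when $\gamma_i$ and
$D_i$ tend to infinity, so we need estimates that do not depend on them. Put
$g_i=D_ip_i$. An inert tracer has mean-square displacement $2\ep\int_0^tg_i$, or
$2\ep(g_i*g_i)/g_i$ if it is conditioned to be in the shaft. We assume only that
\begin{equation}
g_i\ge M^{-1},\qquad \int_0^Tg_i\,dt\le M,\qquad g_i*g_i\le Mg_i
\qquad\text{on }[0,T].
\label{H}
\end{equation}

\begin{theorem}\label{th1}
Assume (\ref{H}), and let (\ref{cable}) have a solution with $|V^c|+|y^c|\le M$ on
$[0,T]$. There is a constant $C$ such that, if $\ep+\lambda^2\le1/C$, the solution
of (\ref{u})--(\ref{flux}) exists on $[0,T]$ and satisfies
\[
|V-V^c|+|y-y^c|\le C(\ep+\lambda^2),\qquad |u_i/\bar u_i-1|\le C\ep .
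\]
The constant depends on $D_i$, $\gamma_i$ and $h_i$ only through $M$.
\end{theorem}

\begin{proof}
We drop the index $i$ when one species is considered. Write $w=u-\bar u$ and
$g_\Sigma=\sum g_i$, and let $F^{(5)}=\partial_x^5F$. We use the Moser inequalities
\cite{Taylor}
\[
\|(FG)^{(5)}\|\le C\big(\|F\|_\infty\|G^{(5)}\|+\|G\|_\infty\|F^{(5)}\|\big),\quad
\|(FG)^{(5)}-FG^{(5)}\|\le C\big(\|F_x\|_\infty\|G^{(4)}\|
+\|G\|_\infty\|F^{(5)}\|\big),
\]
and $\|\Phi(F)^{(5)}\|\le C(\|F\|_\infty)\|F^{(5)}\|$ for smooth $\Phi$.

Let $\bar e(t,s)=\exp(-\int_s^tr(\bar n))$ and
\[
\mathcal LY=\dot Y+\gamma Y-\gamma\int_0^t\psi(t-s)\bar e(t,s)Y(s)\,ds .
\]
If $Y$ is Lipschitz, $Y(0)\le0$ and $\mathcal LY\le0$ almost everywhere, then
$Y\le0$ by Gronwall's inequality. We have $\mathcal L\bar u=0$, $\mathcal Lp\ge0$ and
$\mathcal L(\bar e(t,0)p)\le0$. Since $0\le\bar n_i\le c_i$, it follows that
$C^{-1}p\le\bar u\le Cp$. The coefficients of (\ref{cable}) are therefore bounded by
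$Cg_\Sigma$. The $H^5$ energy estimate for (\ref{cable}) then gives
$\|V^c\|_5+\|y^c\|_5\le C$ and $\|\partial_tV^c\|_3\le Cg_\Sigma$.

Choose $\delta$ so that $\|F\|_3\le\delta$ implies $|F|\le1/2$. We work on the
maximal subinterval of $[0,T]$ starting at $0$ on which
\begin{equation}
\|w_i\|_3\le\delta\bar u_i,\qquad \|n-\bar n\|_3\le1,\qquad
\|V-V^c\|_3+\|y-y^c\|_3\le1 .
\label{boot}
\end{equation}
On this interval $u$ is comparable to $p$. By (\ref{char}), $\xi$ is comparable to
$\varpi(\tau,t)=\gamma\Psi(\tau)p(t-\tau)$, and $\int_0^t\varpi\,d\tau\le1$.

\textit{Step 1: a uniform $H^5$ bound.} Put $\varphi=u^{(5)}/u$ and
$\zeta=\xi^{(5)}/\xi$, omitting $\zeta$ if $\gamma=0$. Define
\[
\mathcal E=\frac1{2\ep}\sum_i\av{u_i\varphi_i^2+\int_0^t\xi_i\zeta_i^2\,d\tau}
+\frac12\Big(\|V^{(5)}\|^2+\lambda^2\|V^{(6)}\|^2+\|y^{(5)}\|^2\Big),\qquad
\mathcal E^*(t)=\sup_{s\le t}\mathcal E(s).
\]
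Then $\mathcal E(0)\le C$, and $\|n^{(5)}\|^2\le C\ep\mathcal E$ by the
Cauchy--Schwarz inequality. We differentiate $\mathcal E$ using
$\partial_t(u\varphi^2/2)=\varphi\,\partial_tu^{(5)}-\frac12\varphi^2\partial_tu$
and the same identity for $\xi$.

The exchange terms in (\ref{u}) contribute
$-\frac12\gamma u\varphi^2+\int h\xi(\varphi\zeta-\frac12\varphi^2)d\tau$. Those in
(\ref{xi}), including the boundary term at $\tau=0$, contribute
$\frac12\gamma u\varphi^2-\frac12\int h\xi\zeta^2d\tau$. Their sum is
\[
-\frac12\int_0^th\,\xi\,(\zeta-\varphi)^2d\tau\le0 ,
\]
which removes $\gamma$ and $h$ from the estimate. The reaction contributes
\[
\frac1\ep\int_0^t\av{\tfrac12r\xi\zeta^2-\zeta(r\xi)^{(5)}}d\tau\le
\frac C\ep\int_0^t\varpi\|\zeta\|\big(\|\zeta\|+\|n^{(5)}\|\big)d\tau
\le C\mathcal E ,
\]
and the gating variables contribute at most $C(1+\mathcal E)$. By (\ref{char}), what
remains is the sum over species of
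$\av{\Pi^{(5)}\Lambda}-\frac12\av{\Pi\varphi^2}$, where
$\Lambda=\varphi+zV^{(5)}$. We have
\[
(u_x+zuV_x)^{(5)}=u\Lambda_x+\Omega,\qquad
\Omega=u_x\varphi+z\big[(uV_x)^{(5)}-uV^{(6)}\big],
\]
and $\|\Omega\|\le Cp(\|\varphi\|+\|V^{(5)}\|)$. After an integration by parts the
axial part of $\av{\Pi^{(5)}\Lambda}$ is
\[
-D\av{u\Lambda_x^2+\Omega\Lambda_x}\le\tfrac D4\av{\Omega^2/u}
\le Cg\big(\|\varphi\|^2+\|V^{(5)}\|^2\big).
\]
By (\ref{boot}) and $g\ge1/M$ we also have $\|\Pi\|_\infty\le Cg$ and
$\|f^{(5)}\|\le Cg(1+\|\varphi\|+\mathcal E^{1/2})$. Hence
\begin{equation}
\dot{\mathcal E}\le Cg_\Sigma(1+\mathcal E)+C\sum_ig_i\|\varphi_i\|^2 .
\label{dE}
\end{equation}

The last term is not controlled by the shaft part of $\mathcal E$, because $p$ may be
arbitrarily small. We recover it from the spines. Solving (\ref{char}) for
$u(t-\tau)$ and differentiating five times gives
\[
\|\varphi(t-\tau)\|\le C\|\zeta(\tau,t)\|+C\sup_{s\le t}\|n^{(5)}(s)\| .
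\]
Thus $q=p\|\varphi\|^2$ satisfies $q+\gamma\Psi*q\le C\ep\mathcal E^*$. Convolving
with $g=Dp$ and using (\ref{renewal}), we obtain
\[
\int_0^tg\|\varphi\|^2ds=g*(q+\gamma\Psi*q)\le CM\ep\,\mathcal E^*(t).
\]
For small $\ep$ this term is absorbed when (\ref{dE}) is integrated. Gronwall's
inequality gives $\mathcal E^*\le C$, so $\|V\|_5+\|y\|_5\le C$.

\textit{Step 2: the concentrations.} Let $Y=\|w\|_3$ and
$B(t)=\int_0^t\|n-\bar n\|_3\,ds$. Since $H^3$ is an algebra,
\begin{equation}
\big\|u(s)e^{-\int_s^tr(n)}-\bar u(s)\bar e(t,s)\big\|_3
\le\bar e(t,s)\big[Y(s)+C\bar u(s)(B(t)-B(s))\big].
\label{alg}
\end{equation}
In the $H^3$ inner product,
$D(w,\partial_x(w_x+zwV_x))_3\le CDY^2\le CgY$. Step 1 gives
$\|Dz\bar uV_{xx}-f\|_3\le Cg$. Therefore, almost everywhere,
\[
\mathcal LY\le C\ep g+C\gamma\int_0^t\psi(t-s)\bar e(t,s)\bar u(s)(B(t)-B(s))\,ds
\le C\mathcal L(\ep\,p*g+\bar uB).
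\]
By (\ref{H}), $p*g\le Mp$. Comparison gives $Y\le C\bar u(\ep+B)$. Integrating
(\ref{alg}) against $\gamma\Psi(t-s)\,ds$ now yields $\dot B\le C(\ep+B)$. Hence
\begin{equation}
\|w_i\|_3\le C\ep\bar u_i,\qquad \|n-\bar n\|_3\le C\ep . \label{conc}
\end{equation}

\textit{Step 3: the potential.} Let $W=V-V^c$ and $\sigma=\sum z_i^2D_i\bar u_i$.
Subtracting (\ref{cable}) from the second equation in (\ref{char}) gives
\[
(1-\lambda^2\partial_x^2)\partial_tW=\sigma W_{xx}+I
+\sum_iz_iD_i\big[\partial_x(\partial_xw_i+z_iw_iV_x)-P_iw_i\big]
+\lambda^2\partial_x^2\partial_tV^c .
\]
Here $I$ is the difference of $\sum z_i(Q_i-D_i\bar u_iP_i)$ at $(V,y)$ and at
$(V^c,y^c)$, so $\|I\|_1\le Cg_\Sigma(\|W\|_1+\|y-y^c\|_1)$. By (\ref{conc}) the
last two terms have $H^1$ norm at most $Cg_\Sigma(\ep+\lambda^2)$. We take the $H^1$
product with $W$, add the equation for $y-y^c$ and apply Gronwall's inequality. This
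gives
\[
\|W\|_1+\|y-y^c\|_1\le C(\ep+\lambda^2).
\]
By interpolation with Step 1, the $H^3$ norms are $O((\ep+\lambda^2)^{1/2})$. For
small $\ep+\lambda^2$ all inequalities in (\ref{boot}) are therefore improved by a
factor of two. The solution and the estimates extend to $[0,T]$.
\end{proof}

We now pass to the scaling in which a tracer obeys a fractional diffusion equation.

\begin{corollary}
Let every species satisfy (\ref{pareto}) with $\tau_i=\tau_0$, $\gamma_i=1/\tau_0$
and $D_i=D_i^*A_i$, where $D_i^*>0$ is fixed. Let $\dot n_i^*=-r_i(n^*)n_i^*$ and
$n_i^*(0)=c_i$. Suppose that
\begin{equation}
\partial_tV^*=\sum_i\frac{D_i^*\,t^{\mu_i-1}}{\Gamma(\mu_i)}\,n_i^*(t)
\left[z_i^2\partial_x^2V^*-z_iP_i\right]+\sum_iz_iQ_i,\qquad
\partial_ty^*=\Theta(V^*,y^*),
\label{anom}
\end{equation}
with the initial data of (\ref{cable}), has a bounded solution on $[0,T]$. Then
$V\to V^*$ uniformly as $\ep,\lambda,\tau_0\to0$, at any relative speeds.
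\end{corollary}

\begin{proof}
The function $p_i$ depends only on $t/\tau_0$. By Lemma \ref{kern}, $g_i$ is
comparable to $(\tau_0+t)^{\mu_i-1}$ uniformly in $\tau_0\le1$. This gives
(\ref{H}), and $g_i\to D_i^*t^{\mu_i-1}/\Gamma(\mu_i)$ in $L^1(0,T)$.

The function $q=\bar u/\bar e(t,0)$ solves $q=cp+p*(r(\bar n)q)$. Since
$p*p\le Mp/D$ and $D\to\infty$, we get $q/(cp)\to1$ uniformly. Next,
$\frac d{dt}(\bar u_i+\bar n_i)=-r_i(\bar n)\bar n_i$ and
$\int_0^T\bar u_i\le c_iM/D_i\to0$. By Gronwall's inequality $\bar n\to n^*$ in
$L^1$, so $c_i\bar e_i(t,0)\to n_i^*(t)$ uniformly. Thus the coefficients of
(\ref{cable}) converge in $L^1(0,T)$ to those of (\ref{anom}). Repeat the proof of
Theorem \ref{th1} with $(V^*,y^*)$ in place of $(V^c,y^c)$. The only additional error
in Step 3 is bounded by a constant times this $L^1$ distance.
\end{proof}

The reactions in spines thus enter the axial conductance through $n_i^*(t)$. To
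compare with (\ref{frac}), take a common index $\mu$, no reactions and no membrane
flux. Put $\sigma_0=\sum z_i^2D_i^*c_i$. The mode $\hat V_k$ is multiplied by
\[
\exp\Big(-\frac{\sigma_0k^2t^\mu}{\Gamma(1+\mu)}\Big)\ \text{ in (\ref{anom})},
\qquad
\sum_{j\ge0}\frac{(-\sigma_0k^2t^\mu)^j}{\Gamma(1+j\mu)}\
\text{ in (\ref{frac}) with }\ell=0 .
\]
The terms of order $t^\mu$ agree, and this agreement fixes the order and the
coefficient in (\ref{frac}). The terms of order $t^{2\mu}$ differ, because
$\Gamma(1+2\mu)<2\Gamma(1+\mu)^2$ for $\mu<1$. So the limit is not a fractional
cable equation.

\section{Relaxation of the potential in the long-time limit}

We now keep $\ep$, $\lambda$ and all rates fixed, with no smallness assumption, and
set $r_i=0$. Each species is either \textit{trapped} and satisfies (\ref{pareto}),
or \textit{free}, with $\gamma_i=0$ and $\mu_i=1$. We assume that
$\mu=\mu_1=\min\mu_i<1$. Let $\mu'$ be the smallest of the numbers $\mu_i$ and $1$
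that exceeds $\mu$.

The initial data and the activity of the channels up to a time $t_0\ge0$ are
arbitrary. Afterwards the membrane is passive and the gates play no role:
\begin{equation}
f_i=\ell_i(V)\big(u_ie^{z_iV}-c_i^{\rm out}\big)\qquad\text{for }t\ge t_0 .
\label{leak}
\end{equation}
A species is either \textit{conserved}, with $\ell_i\equiv0$, or \textit{leaky},
with $\ell_i>0$ smooth and $c_i^{\rm out}>0$. We assume that all trapped species are
conserved.

For a conserved species let $c_i$ be the constant value of $\av{u_i+n_i}$ after
$t_0$. For a leaky species let $c_i=c_i^{\rm out}e^{-z_iV_\infty}$. The resting
potential $V_\infty$ is the root of $\ep V_\infty=\sum z_ic_i-\rho$, which is unique
by monotonicity. In this section $\bar u_i(t)$ denotes $\av{u_i}$ for a conserved
species and $c_i$ for a leaky one.

For $k\ne0$ let $\beta_k$ be the smallest root of (\ref{root}) with
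$\kappa_0=\ep(1+\lambda^2k^2)$. Appendix B shows that $\mu<\beta_k<\mu'\le1$.

\begin{theorem}\label{th2}
Under these assumptions every solution on $[0,t_0]$ extends to all times, and the
following hold.

(a) $\|V-V_\infty\|_2=O(t^{-a})$ for every $a<\mu$.

(b) Let $k\ne0$. If $\beta_k<2\mu$, which is always true when $\mu\ge1/2$, there
are $B_k\in\mathbb C$ and $\eta_k>0$ such that
\[
\hat V_k(t)=B_k\,t^{-\beta_k}+O(t^{-\beta_k-\eta_k}).
\]
If $\beta_k\ge2\mu$, then $\hat V_k(t)=O(t^{-a})$ for every $a<2\mu$.

(c) If $\beta_k<2\mu$, an arbitrarily weak stimulus makes $B_k\ne0$. More precisely,
let $\chi\ge0$ be a nonzero smooth function supported in $(1,2)$, and add
\begin{equation}
T^{-\beta_k}\chi(t/T)\big[\bar u_1(t)(1+\cos kx)-u_1\big]
\label{stim}
\end{equation}
to $-\ep f_1$, with $\bar u_1$ taken from the original solution. For large $T$ the
new solution is global and has the same $c_i$ and $V_\infty$. The change in $B_k$
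tends to a nonzero limit as $T\to\infty$.
\end{theorem}

The exponent does not depend on the diffusivities, the trapping rates, the times
$\tau_i$ or the functions $\ell_i$. For a monovalent salt with one ion trapped at
$\mu=1/2$ and the other free, $\beta_k\approx0.71$ when $\kappa_0$ is small. If all
ions have the same index, then $1-\beta_k\sim(1-\mu)\kappa_0/\sum z_i^2c_i$ as
$\kappa_0\to0$. For every $\mu\ge1/2$ the decay is then close to $1/t$. Part (b) is
not uniform in $k$, and $\beta_k\to\mu$ as $|k|\to\infty$.

The origin of (\ref{root}) is as follows. At late times the shaft is close to
Boltzmann equilibrium, so the ions entering spines record the potential at that
moment. An ion found in a spine at time $t$ entered it at time $st$, where $s$ has
approximately the generalized arcsine density
$s^{\mu_i-1}(1-s)^{-\mu_i}/[\Gamma(\mu_i)\Gamma(1-\mu_i)]$ \cite{Feller}. The ratio
of Gamma functions in (\ref{root}) is the analytic continuation of the mean of
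$s^{-\beta}$. Ions trapped near $t=0$ leave a charge of order $t^{-\mu}$, but ions
trapped later screen it exactly.

The next lemma, proved in Appendix C, makes this precise for one mode. Shifting $V$
and redefining $\rho$ and $\ell_i$, we may assume that $V_\infty=0$,
$\rho=\sum z_ic_i$ and $c_i^{\rm out}=c_i$. Put
\[
d_i=\ep D_i,\qquad e_i=\ep\ell_i(0),\qquad \nu_i=d_ik^2+e_i,\qquad
E_i=E_i^{\nu_i}.
\]
For a trapped species $\bar u_i=\av{u_i(0)}p_i-\ep p_i*\av{f_i}$, so Lemma
\ref{kern} gives
\begin{equation}
\bar u_i(t)=\frac{c_i\,t^{\mu_i-1}}{A_i\Gamma(\mu_i)}\big(1+O(t^{\mu_i-1})\big).
\label{ubar}
\end{equation}
For a free species $\bar u_i=c_i$ after $t_0$. In both cases $\bar u_i$ is
comparable to $(1+t)^{\mu_i-1}$. We call a real number \textit{admissible} if it is
less than $\min(2\mu,\mu')$ and differs from $\mu$ and $\beta_k$.

\begin{lemma}\label{mode}
Fix $k\ne0$ and write $\beta=\beta_k$. Let $v$ solve
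\begin{equation}
\kappa_0v+\sum_iz_i^2\nu_iE_i*(\bar u_iv)=\sum_iz_i(x_iE_i+E_i*s_i),
\label{M}
\end{equation}
where $|x_i|\le H$ and $|s_i(t)|\le H\bar u_i(t)(1+t)^{-\alpha}$ for an admissible
$\alpha>0$.

(i) $|v(t)|\le CH(1+t)^{-\min(\alpha,\beta)}$. If $\alpha>\beta$, then
$v=Bt^{-\beta}+O(t^{-a'})$ for some $a'>\beta$. The amplitude $B$ is linear in the
data, and $|B|\le CH$.

(ii) If $\beta<2\mu$ and the only nonzero datum is
$s_1=T^{-\beta}\chi(t/T)\bar u_1$, then $B$ has a nonzero limit as $T\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
\textit{Step 1: decay of a free energy.} We use a relative entropy of the kind
familiar for renewal equations \cite{MMP}, together with the electrostatic energy:
\[
\mathcal F=\sum_i(H_i+\gamma_i\Psi_i*H_i)+\frac\ep2\av{V^2+\lambda^2V_x^2},\qquad
H_i=\av{u_i\log\frac{u_i}{\bar u_i}-u_i+\bar u_i}\ge0 .
\]
Put $\omega_i=(u_ie^{z_iV}/\bar u_i)^{1/2}$. For a trapped species put
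\[
H_i(s,t)=\av{u_i(s)\log\frac{u_i(s)\bar u_i(t)}{\bar u_i(s)u_i(t)}},
\]
which is nonnegative by Jensen's inequality. We have
$\dot H_i=\av{\partial_tu_i\log(u_i/\bar u_i)}$ and
$\frac d{dt}\Psi_i*H_i=H_i-\psi_i*H_i$. For $t\ge t_0$, (\ref{u}) and (\ref{char})
therefore give $\dot{\mathcal F}=-\mathcal D$, where
\[
\mathcal D=\sum_i\Big[4d_i\bar u_i\av{e^{-z_iV}(\partial_x\omega_i)^2}
+\ep c_i\av{\ell_i(V)(\omega_i^2-1)\log\omega_i^2}
+\gamma_i\int_0^t\psi_i(t-s)H_i(s,t)\,ds\Big]\ge0 .
\]
In particular the masses of all species are bounded. By (\ref{poisson}), so is
$\|V\|_{W^{1,\infty}}$. The $L^2$ estimate for (\ref{u}) then bounds $u$ and $n$ in
$L^2$ on finite intervals, hence $V$ in $H^2$. The $H^1$ estimate bounds $u$ and $n$
in $H^1$. Thus the solution is global.

We next bound $\mathcal F$ in terms of $\mathcal D$. By (\ref{poisson}),
\[
\mathcal F\le\sum_iF_i,\qquad
F_i=H_i+\gamma_i\Psi_i*H_i+z_i\av{(u_i+n_i-c_i)V}.
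\]
For a conserved species,
\[
F_i=\gamma_i\int_0^t\Psi_i(t-s)H_i(s,t)\,ds
+\av{(u_i+n_i)\log\big(\omega_i^2e^{-z_i\av V}\big)} .
\]
By (\ref{pareto}), $\Psi_i(t-s)\le C(1+t)\psi_i(t-s)$, so the first term is at most
$C(1+t)\mathcal D$. Since $\av{\omega_i^2e^{-z_iV}}=1$, Jensen's inequality shows
that $\omega_i^2e^{-z_i\av V}\le1$ at some point. Hence the second term is at most
$C\|\partial_x\omega_i\|\le C[(1+t)^{1-\mu}\mathcal D]^{1/2}$.

For a leaky species, the inequality $1-z_iV\le e^{-z_iV}$ gives
\[
F_i\le\av{u_i\log\omega_i^2+c_ie^{-z_iV}(1-\omega_i^2)}
\le C\|\omega_i-1\|_\infty\le C\mathcal D^{1/2}.
\]
The last step uses $(\omega^2-1)\log\omega^2\ge4(\omega-1)^2$. Altogether
\[
\mathcal F\le-C(1+t)\dot{\mathcal F}+(1+t)^{-\mu}.
\]
It follows that $\|V\|_1=O(t^{-a})$ for some $a\in(0,\mu)$.

\textit{Step 2: high modes.} Write $w_i=u_i-\bar u_i$. Equation (\ref{u}) becomes
\begin{gather*}
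\partial_tu_i=(d_i\partial_x^2-e_i)(w_i+z_i\bar u_iV)-\gamma_iu_i
+\gamma_i\psi_i*u_i+S_i,\\
S_i=d_iz_i\partial_x(w_iV_x)-\ep f_i+e_i(w_i+z_i\bar u_iV).
\end{gather*}
The source $S_i$ is bounded on $[0,t_0]$. By (\ref{leak}) it is quadratic afterwards:
\begin{equation}
|\hat S_{i,k}|\le C(1+|k|)\,\|V\|_{W^{1,\infty}}
\big(\av{|w_i|}+\bar u_i\|V\|_\infty\big).
\label{S}
\end{equation}
For $k\ne0$, variation of constants and (\ref{pnu}) give
\begin{equation}
\hat u_{i,k}+\hat n_{i,k}=\hat u_{i,k}(0)E_i
+E_i*\big(\hat S_{i,k}-z_i\nu_i\bar u_i\hat V_k\big).
\label{duh}
\end{equation}
By (\ref{poisson}), $v=\hat V_k$ then solves (\ref{M}) with $x_i=\hat u_{i,k}(0)$
and $s_i=\hat S_{i,k}$.

For $k=0$ and $t\ge t_0$ only the leaky species enter. They satisfy
$\frac d{dt}\hat w_{i,0}=-e_i(\hat w_{i,0}+z_ic_i\hat V_0)+\hat S_{i,0}$ with
$\ep\hat V_0=\sum z_i\hat w_{i,0}$. This linear system is exponentially stable, with
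Lyapunov function $\sum\hat w_{i,0}^2/c_i+\ep\hat V_0^2$. So $\hat V_0$ inherits any
algebraic decay of the sources. We use this in place of Lemma \ref{mode} when $k=0$.

For $0<a<\mu$ let $Z_a(t)=\sup_{s\le t}(1+s)^a\|V(s)\|_2$. The kernel $E_i$ is
decreasing. Splitting the convolution at $t/2$ and using the last bound of Lemma
\ref{kern}, we get, uniformly in $k\neq 0$,
\[
E_i(t)\le C(1+t)^{-\mu},\qquad
\nu_iE_i*(1+t)^{\mu_i-1-a}\le C(1+t)^{-a}.
\]
Since $\av{|w_i|}\le C\bar u_i$ and $|V|\le C$, the bracket in (\ref{duh}) is at most
$C|k|(1+Z_a)\bar u_i(1+t)^{-a}$. Hence
\[
(1+k^2)|\hat V_k(t)|\le C|k|^{-1}(1+Z_a(t))(1+t)^{-a}.
\]
We sum the squares over $|k|>k_0$ and take $k_0=k_0(a)$ large enough to absorb $Z_a$.
This gives
\begin{equation}
Z_a(t)\le C+C\sum_{|k|\le k_0}\sup_{s\le t}(1+s)^a|\hat V_k(s)| .
\label{high}
\end{equation}
By Step 1, $Z_a$ is bounded for some $a>0$. In particular
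$\|V\|_{W^{1,\infty}}\to0$.

\textit{Step 3: the shaft densities.} Multiply the equation for $w_i$ by $w_i$ and
let $Y=\|w_i\|$. A damping term comes from the Poincar\'e inequality for a conserved
species, and from (\ref{leak}) for a leaky one. Once $\|V\|_{W^{1,\infty}}$ is below
a fixed threshold, this damping absorbs the term $\partial_x(w_iV_x)$. We obtain, for
some $\nu>0$ and almost every such $t$,
\[
\dot Y\le-(\nu+\gamma_i)Y+\gamma_i\psi_i*Y+C\bar u_i\|V\|_2 .
\]
On the remaining bounded interval the same inequality holds with a constant as its
last term. Comparison with (\ref{pnu}) and the bound
$p_i^\nu\le C(1+t)^{-1-\mu_i}$ yield
\begin{equation}
\|w_i(t)\|\le C(1+Z_a(t))\,\bar u_i(t)(1+t)^{-a}.
\label{w}
\end{equation}

\textit{Step 4: parts (a) and (b).} Suppose that $Z_a$ is bounded. By (\ref{S}) and
(\ref{w}), $|\hat S_{i,k}|\le C_k\bar u_i(1+t)^{-2a}$. Lemma \ref{mode}(i) and
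(\ref{high}) then show that $Z_{a'}$ is bounded for every positive
$a'<\min(2a,\mu)$. Iterating proves (a). The hypothesis of Lemma \ref{mode} now
holds for every admissible $\alpha>0$. If $\beta_k<2\mu$, we can take
$\alpha>\beta_k$. Otherwise $\mu'>\beta_k\ge2\mu$, and we can take $\alpha$
arbitrarily close to $2\mu$. This proves (b).

\textit{Step 5: part (c).} The new solution agrees with the old one on $[0,T]$. Its
mean $\av{u_1}$ solves a linear Volterra equation of which $\bar u_1$ is a solution.
So all $\bar u_i$ and $c_i$ are unchanged, and (\ref{stim}) equals
$T^{-\beta_k}\chi(t/T)(\bar u_1\cos kx-w_1)$.

Fix $a\in(\beta_k/2,\mu)$, and suppose that the new solution has $Z_a\le\bar Z$ on
$[0,t^*]$. If $T$ is large in terms of $\bar Z$, then $V$ is below the threshold of
Step 3 on $[T,t^*]$. The cosine term is at most $C\bar u_1(1+t)^{-a}$, and the term
in $w_1$ only adds damping. Hence (\ref{w}) holds with a constant independent of $T$
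and $\bar Z$. This keeps $\av{|w_i|}\le C\bar u_i$, so the same is true of
(\ref{high}). Apart from the cosine term, each fixed Fourier coefficient of the
source is bounded on $[T,t^*]$ by
\begin{equation}
C(1+\bar Z)^2\,\bar u_i(1+t)^{-2a}. \label{rest}
\end{equation}
Apply Lemma \ref{mode}(i) with $\alpha=a$ and the sources cut off after $t^*$.
Together with (\ref{high}) it gives $Z_a(t^*)\le C_1[1+(1+\bar Z)^2T^{-a}]$. Take
$\bar Z=3C_1$ and $T$ large. By continuity, and by the continuation argument of Step
1, the solution is global and $Z_a\le2C_1$.

By linearity the change in $B_k$ has two parts. The part due to the cosine term has a
nonzero limit, by Lemma \ref{mode}(ii). The other part comes from a source supported
in $[T,\infty)$ and bounded by (\ref{rest}). For an admissible
$\alpha\in(\beta_k,2a)$, Lemma \ref{mode}(i) shows that it is $O(T^{\alpha-2a})$,
which tends to zero.
\end{proof}

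\section{Conclusions}

Trapping in spines affects the membrane potential in two different ways. On the
electrotonic time scale the concentrations stay close to a uniform ageing background.
The potential then obeys a cable equation without memory, in which trapping and
reactions set the conductance. At late times in a passive dendrite, the trapped
charge retains a record of the earlier potential. It screens the $t^{-\mu}$ tail in
every nonconstant mode and leaves the exponent (\ref{root}) whenever that exponent is
below $2\mu$. The fractional cable equation (\ref{frac}) with the tracer index $\mu$
describes neither regime. In this model, changing the ionic composition changes the
relaxation exponent of the potential and leaves the tracer index unchanged.

Both theorems assume that a spine has the potential of the adjacent shaft. Spines
with their own potential, as in \cite{BR}, are not covered. Theorem \ref{th2} also
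leaves open the exact rate when $\beta_k\ge2\mu$, and the effect of reactions or of a
permanent leak of trapped ions.

\section{Appendix A}

We prove Lemma \ref{kern}, dropping the index $i$. A Stieltjes function has the form
$b+\int_{[0,\infty)}(s+\varrho)^{-1}\mathfrak m(d\varrho)$ with $b\ge0$ and
$\mathfrak m\ge0$. We use the following fact \cite[Theorems 6.2 and 7.3]{SSV}:
\textit{if $F\not\equiv0$ is a Stieltjes function, then so is $1/(sF(s))$.}

From (\ref{pnu}), $\tilde p^\nu=1/(\nu+\phi)$ with $\phi=s+\gamma s\tilde\Psi$. Since
$\Psi$ is completely monotone, $(\nu+\phi)/s$ is a Stieltjes function. Hence so is
$\tilde p^\nu$, and $p^\nu(t)=\int e^{-\varrho t}\mathfrak m_\nu(d\varrho)$ for a
probability measure $\mathfrak m_\nu$. We have
\[
\tilde\Psi(s)=\tau^\mu e^{s\tau}\Big[\Gamma(1-\mu)s^{\mu-1}
-\int_0^\tau e^{-st}t^{-\mu}dt\Big].
\]
Thus $\phi=As^\mu e^{s\tau}+s\phi_1(s)$, where $\phi_1$ is entire and real on the
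real axis. Since $s\tilde p^\nu\to0$ as $s\to0$, there is no atom at $0$. By the
Stieltjes inversion formula, $\mathfrak m_\nu$ has near $0$ the density
\[
\frac{A\varrho^\mu e^{-\varrho\tau}\sin\pi\mu}{\pi|\nu+\phi(\varrho e^{i\pi})|^2}
=\frac{\sin\pi\mu}{\pi}\times
\begin{cases}
A^{-1}\varrho^{-\mu}\,(1+O(\varrho^{1-\mu})),&\nu=0,\\
A\nu^{-2}\varrho^{\mu}\,(1+O(\varrho^{\mu})),&\nu>0 .
\end{cases}
\]
The rest of $\mathfrak m_\nu$ contributes an exponentially small term. Integration
gives the expansion of $p$. For $\nu>0$ it gives
\[
p^\nu=\frac{A\mu\,t^{-1-\mu}}{\nu^{2}\Gamma(1-\mu)}+O(t^{-1-2\mu}).
\]
Since $\int_0^\infty p^\nu=1/\nu$, we have $E^\nu=\nu\int_t^\infty p^\nu$, and the
expansion of $E^\nu$ follows. Finally,
$\nu\tilde E^\nu=\nu\phi/[s(\nu+\phi)]\le\phi/s$. Taking $s=1/(1+t)$ gives the
uniform bound.

\section{Appendix B}

Here we study the scale-invariant limit of (\ref{M}). Put
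$\kappa=\kappa_0+\sum_{\rm free}z_i^2c_i$. For functions on $[1,\infty)$ define
\[
\mathcal A_iq(t)=\frac{\sin\pi\mu_i}{\pi}\int_1^t(t-s)^{-\mu_i}s^{\mu_i-1}q(s)\,ds,
\qquad \mathcal A=\frac1\kappa\sum_{\rm trapped}z_i^2c_i\mathcal A_i .
\]
In the variable $l=\log t$, the operator $\mathcal A_i$ is convolution with
$K_i(l)=\frac{\sin\pi\mu_i}{\pi}e^{-\mu_il}(1-e^{-l})^{-\mu_i}$. The binomial series
gives
\[
\tilde K_i(s)=\frac{\Gamma(\mu_i+s)}{\Gamma(\mu_i)\Gamma(1+s)}
=\sum_{j\ge0}\frac{a_{ij}}{s+\mu_i+j},\qquad a_{ij}>0 .
\]
Let $K$ be the kernel of $\mathcal A$. The left side of (\ref{root}) equals
$\kappa(1+\tilde K(-\beta))$. It is positive for $\beta<\mu$ and increases from
$-\infty$ to $+\infty$ between consecutive poles. If $\mu'<1$, the second pole is
$\mu'$. If $\mu'=1$, the second pole is $1+\mu$, and the value at $\beta=1$ is
$\kappa>0$. In both cases the real roots are simple and satisfy
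\[
\mu<b_1=\beta_k<\mu'<b_2<b_3<\cdots .
\]
Write $\beta=\beta_k$. Let $X_a$ be the space with norm
$|q|_a=\sup_{t\ge1}t^a|q(t)|$. Let $X_a^+=\mathbb Ct^{-\mu}+X_a$, with the usual norm
of a sum of spaces.

\begin{lemma}\label{mellin}
For admissible $a$, the operators $\mathcal A_i:X_a\to X_a^+$ and
$(1+\mathcal A)^{-1}:X_a^+\to\mathbb Ct^{-\beta}+X_a$ are bounded.
\end{lemma}

\begin{proof}
If $a<\mu_i$, then $|\mathcal A_iq|_a\le\tilde K_i(-a)|q|_a$. Otherwise
$\mu_i=\mu<a<1$. In that case the integral in $\mathcal A_iq$ differs from
$t^{-\mu}\int_1^\infty s^{\mu-1}q\,ds$ by at most
\[
|q|_a\,t^{-a}\Big[\int_0^1\big((1-s)^{-\mu}-1\big)s^{\mu-1-a}ds+\frac1{a-\mu}\Big].
\]
This proves the first claim.

In the variable $l$ we have $(1+\mathcal A)^{-1}F=F-R*F$, where
$\tilde R=1/(1+1/\tilde K)$. Two applications of the fact quoted in Appendix A show
that $\tilde R$ is a Stieltjes function. It is meromorphic, with poles at $-b_j$, and
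it vanishes at $+\infty$. Therefore
\[
R(l)=\sum_jR_je^{-b_jl},\qquad R_j>0,\qquad \sum_jR_j/b_j=\tilde R(0)<1 .
\]
Since $\tilde K$ has a pole at $-\mu$, we have
$\sum_jR_j/(b_j-\mu)=\tilde R(-\mu)=1$. The term $t^{-\mu}$ therefore cancels:
\[
(1+\mathcal A)^{-1}t^{-\mu}
=t^{-\mu}-\sum_jR_j\frac{t^{-\mu}-t^{-b_j}}{b_j-\mu}
=\sum_j\frac{R_j}{b_j-\mu}\,t^{-b_j}.
\]
This function lies in $\mathbb Ct^{-\beta}+X_a$, because $b_2>a$.

Now let $F\in X_a$. The terms of $R*F$ with $b_j>a$ have total norm at most
$|F|_a\sum R_j/(b_j-a)$ in $X_a$. If $a>\beta$, one term remains. It equals
$R_1e^{-\beta l}\int_0^\infty e^{\beta l'}F\,dl'+O(|F|_ae^{-al})$.
\end{proof}

\section{Appendix C}

We prove Lemma \ref{mode}. By Gronwall's inequality, $|v|\le CH$ on bounded
intervals. For a free species we may therefore replace $\bar u_i$ by $c_i$ in
(\ref{M}) and include the difference in $s_i$. The operator
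$v\mapsto\kappa_0v+\sum_{\rm free}z_i^2c_i\nu_ie^{-\nu_it}*v$ has a rational symbol
whose real part is at least $\kappa_0$ for $\mathrm{Re}\,s\ge0$. Its inverse is
convolution with a multiple of the delta function plus an exponentially decaying
function, of total mass $1/\kappa$. Applying this inverse to (\ref{M}) gives
\begin{equation}
v+\sum_{\rm trapped}z_i^2\,G_i*(\bar u_iv)
=\sum_{\rm trapped}\frac{z_i}{\nu_i}(x_iG_i+G_i*s_i)+O\big(H(1+t)^{-\alpha}\big).
\label{M2}
\end{equation}
The kernels $G_i$ are bounded, and by Lemma \ref{kern}
\begin{equation}
\Big|G_i(t)-\frac{A_it^{-\mu_i}}{\kappa\Gamma(1-\mu_i)}\Big|
\le C\min(t^{-\mu_i},t^{-2\mu_i})\qquad\text{for all }t>0 .
\label{G}
\end{equation}
For $b\ge0$,
\[
\int_0^t(t-s)^{-\mu_i}(1+s)^{\mu_i-1+b}ds
\le\frac{\Gamma(1-\mu_i)\Gamma(\mu_i+b)}{\Gamma(1+b)}\,(1+t)^b ,
\]
and the coefficient tends to zero as $b\to\infty$. For large $b$ the integral
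operator on the left of (\ref{M2}) is thus a contraction in the norm with weight
$(1+t)^{-b}$. Hence $|v|\le CH(1+t)^b$.

Fix $\eta>0$ smaller than $\mu_i$ and $1-\mu_i$ for all trapped species. For $T\ge1$
let
\[
\mathcal K_i^Tq(t)=T\int_1^tG_i(T(t-s))\,\bar u_i(Ts)\,q(s)\,ds .
\]
We claim that for every real $a$ and every admissible $a'\le a+\eta$,
\begin{equation}
\big\|\mathcal K_i^Tq-\kappa^{-1}c_i\mathcal A_iq\big\|_{X_{a'}^+}
\le CT^{-\eta}|q|_a .
\label{key}
\end{equation}
Take $|q|_a=1$, and first replace $G_i$ by its leading term. For $s>t/2$ we bound
(\ref{G}) by the power $-\mu_i-\eta$, and the error is at most
$CT^{-\eta}t^{-a-\eta}$. For $s<t/2$ we use the power $-2\mu_i$, and the error is at
most
\[
CT^{-\mu_i}t^{-2\mu_i}\int_1^ts^{\mu_i-1-a}ds\le CT^{-\eta}t^{-a'},
\]
because $a'<2\mu_i$ and $a'<a+\mu_i$. Next replace $\bar u_i$ by its leading term in
(\ref{ubar}). The error is $\mathcal A_i$ applied to a function of norm at most
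$CT^{-\eta}$ in $X_{a'}$, and Lemma \ref{mellin} bounds it. This proves (\ref{key}).

\textit{Part (i).} Restrict (\ref{M2}) to $t\ge1$. By (\ref{G}), the terms $x_iG_i$
and the parts of the convolutions over $[0,1]$ have norm at most $CH$ in
$X_\alpha^+$. By Lemma \ref{mellin} and (\ref{key}), so does
$\mathcal K_i^1(s_i/\bar u_i)$. Thus
\[
(1+\mathcal A)v=F-\sum_{\rm trapped}z_i^2
\big(\mathcal K_i^1-\kappa^{-1}c_i\mathcal A_i\big)v,\qquad
\|F\|_{X_\alpha^+}\le CH .
\]
Suppose that $|v|_a\le CH$. Then (\ref{key}) and Lemma \ref{mellin} show that $v$ has
norm at most $CH$ in $\mathbb Ct^{-\beta}+X_{a'}$, for every admissible
$a'\le\min(a+\eta,\alpha)$. As long as $a'<\beta$, this space is $X_{a'}$. Starting
from $a=-b$, finitely many steps reach $a'=\alpha$ if $\alpha<\beta$, and some
$a'>\beta$ if $\alpha>\beta$. This proves (i).

\textit{Part (ii).} Let $T>\max(t_0,1)$. Then $v=0$ on $[0,T]$, and the last term of
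(\ref{M2}) is absent. By (i), the function $q(t)=T^\beta v(Tt)$ belongs to $X_\beta$
and has the same amplitude $B$. It solves
\[
q+\sum_{\rm trapped}z_i^2\mathcal K_i^Tq=\frac{z_1}{\nu_1}\mathcal K_1^T\chi .
\]
Choose an admissible $a'\in(\beta,\beta+\eta]$. By (\ref{key}),
\[
\Big\|(1+\mathcal A)q-\frac{z_1c_1}{\nu_1\kappa}\mathcal A_1\chi\Big\|_{X_{a'}^+}
\le CT^{-\eta}(1+|q|_\beta).
\]
Lemma \ref{mellin} shows first that $|q|_\beta$ is bounded for large $T$. It then
shows that $B$ converges to $z_1c_1/(\nu_1\kappa)$ times the amplitude of
$(1+\mathcal A)^{-1}\mathcal A_1\chi$. That amplitude is the residue at $s=-\beta$ of
\[
\frac{\tilde K_1(s)}{1+\tilde K(s)}\int_1^2\chi(t)\,t^{-s-1}dt .
\]
The denominator has a simple zero there, the integral is positive, and
$\tilde K_1(-\beta)\ne0$ because $\mu<\beta<1$. So the residue is not zero.

\end{document}
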